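# What Two Environments Identify under Hidden Confounding: Nonlinear Causal Mechanisms at the Regression Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

Invariant causal prediction allows nonlinear mechanisms but excludes hidden confounding of the target. The causal Dantzig allows hidden confounding but requires linear mechanisms. We remove both restrictions. Consider an acyclic model with uniformly continuous mechanisms, an unknown causal order, and additive noise with an arbitrary joint law. It is observed in two environments: as it is, and with an unrecorded random shift added to the equations of the covariates. We prove that the two laws determine the mechanism of the target $Y$, and hence its direct causes, whenever the unknown law of the shift has a Gaussian component. The covariates may include descendants of $Y$, and no faithfulness or genericity condition is needed. For symmetric shifts without a Gaussian component, such as Laplace shifts, three generic environments suffice under mild conditions on the noise.

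With Gaussian shifts, a $\beta$-smooth mechanism with $s$ arguments can be estimated at the rate of unconfounded regression. When the $d$ covariates are linked only through hidden variables, this holds uniformly, and $n\asymp\gamma^{-(2+s/\beta)}\log(d/\gamma)$ samples are necessary and sufficient to recover causes of strength $\gamma$.

## 1. Introduction

Data from several environments can reveal the direct causes $\mathrm{PA}(Y)$ of a target, because the mechanism of $Y$ stays fixed while other parts of the system change. Invariant causal prediction (ICP) [2] looks for sets $S$ such that the law of $Y$ given $X_S$ is the same in every environment. Patel [1] asks what this principle identifies and how many samples it needs. That analysis shows $\mathrm{PA}(Y)$ to be the minimal invariant set, assuming that the noise terms are independent and that every set omitting a parent or containing a descendant is non-invariant. It then bounds the sample size, conditionally on successful screening and on a rate for embedding estimation.

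One hidden variable can remove every invariant set. Let $X=U+\delta$ and $Y=X+U$, where $U$ is standard normal and unobserved. Let $\delta$ be zero in one environment and an independent standard normal in the other. The variance of $Y$ moves from $4$ to $5$, and the slope of $Y$ on $X$ moves from $2$ to $3/2$.

For linear models there is a remedy. If the environments differ by additive shifts, the causal Dantzig [5] identifies the coefficients of $Y$ from two environments, whatever the confounding. Its proof subtracts two Gram matrices. A nonlinear mechanism is an unknown function of many variables, so finitely many moments cannot determine it. It is also unknown which covariates precede $Y$ and which respond to it.

We ask the two questions of [1] when the model is both nonlinear and confounded.

Our first result is that two environments still suffice (Theorem 5). The theorem covers every acyclic additive-noise model with uniformly continuous mechanisms and assumes nothing about the joint law of the noise. The shift may have any law with a Gaussian component, however small. The proof shows that any two models of the same data admit common coordinates in which both of their interventions are translations. When the shifts have no Gaussian component, a different argument identifies the mechanism from three environments (Theorem 7).

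Our second result is that confounding does not slow estimation (Theorem 8). Nonparametric instrumental regression is typically ill-posed [9, 10]. Random shifts lead instead to an equation $(\mathrm{Id}-K)f=r$ with a mixing Markov operator $K$, and this equation is stable. We obtain the sup-norm rate of ordinary regression with no smoothness assumption on the confounding. When the covariates are linked only through hidden variables, the bound is uniform, logarithmic in $d$, and matched by a lower bound. For general graphs with unknown order we prove the same rate model by model, with $d$ fixed.

Section 4 introduces an invariance criterion that survives confounding. Section 5 gives the identification theorems, Section 6 the sample complexity, and Section 7 the estimator. The longer proofs are in the appendices.

## 2. Related Work

ICP [2], its nonlinear versions [3, 4] and its operator formulation [1] rest on an invariant conditional law or mean. Confounding between $Y$ and its parents generally destroys that invariance.

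The closest work is the causal Dantzig [5], together with backShift [6], which identifies a whole linear system from three environments. We take the model of shift interventions from these papers. Identification through heteroskedasticity [7, 8] is a related idea in econometrics. Theorem 5 is the nonparametric counterpart of [5, Theorem 2], and to our knowledge it is the first. The linear results allow feedback and need the shift only to be uncorrelated with the noise. We assume acyclicity and independence.

Two environments form a binary instrument. The moment condition of nonparametric instrumental regression [9] then gives only two equations. Binary instruments do identify nonlinear effects when the first stage is monotone in a scalar unobservable [11, 12], or under restrictions on functional form [13]. Those results take the causal order as given. Our first stage has two unobserved vectors, the noise and the shift.

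Additive-noise models with independent errors are typically identifiable from one environment [14], and [15] obtains graphs from a few environments, also with independent errors. Confounded versions have been studied for a scalar confounder [16], and for jointly Gaussian errors with sublinear mechanisms [17].

Several tools are borrowed. Hadamard factorisation was applied to Gaussian convolutions by Cramér [18]. Triple products that cancel an unknown phase come from bispectral analysis [19]. We also use the Lelong–Stoll theorem on divisors of finite order [20, 21], Doeblin's contraction argument, and the standard mixture method for lower bounds [22].

## 3. Preliminaries

### 3.1 Structural causal models and environments

Let $Z=(X,Y)$ be indexed by $I=\{1,\dots,d\}\cup\{Y\}$, and let $\prec$ be a total order on $I$. In environment $e$,

$$Z^e_j=f_j(Z^e_{\prec j})+\varepsilon_j+\delta^e_j,\qquad j\in I. \tag{1}$$

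**Assumption 1 (Shift environments).** The mechanisms $f_j$ are uniformly continuous. The order, the mechanisms and the law of $\varepsilon$ do not depend on $e$. The shift $\delta^e$ is independent of $\varepsilon$, with $\delta^0=0$ and $\delta^e_Y=0$.

The coordinates of $\varepsilon$ may be dependent in any way, which is how hidden confounders enter. Only the laws $P_e$ of $Z^e$ are observed. Uniform continuity holds for all Lipschitz functions, including linear maps and ReLU networks.

We regard $f_Y$ as a function on $\mathbb R^d$, and $\mathrm{PA}(Y)$ is the set of coordinates on which it depends. A constant can be moved between $f_Y$ and $\varepsilon_Y$. Knowing $f_Y$ up to that constant determines $\mathrm{PA}(Y)$ and the interventional law of $Y$, that of $f_Y(x)+\varepsilon_Y$, for every $x$.

### 3.2 Residual maps

A *residual map* is a map $G:\mathbb R^I\to\mathbb R^I$ of the form $G_j(z)=z_j-f_j(z_{\prec j})$, for some order and some uniformly continuous $f_j$. It preserves Lebesgue measure. It is also a *uniform homeomorphism*, meaning that it and its inverse are uniformly continuous. If $J$ is an initial segment of the order, then $G_J$ is a residual map on $\mathbb R^J$.

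The response of the system to a shift $v$ is

$$\tau_v(z)=G^{-1}(G(z)+v).$$

Thus $P_e$ is the law of $\tau_{\delta^e}(Z^0)$. Write $H=\{v:v_Y=0\}$. The orbits of the group $\{\tau_v:v\in H\}$ are the graphs $\{y=f_Y(x)+c\}$, so identifying $f_Y$ means identifying these orbits. Objects of a competing model carry a tilde, and $e_j$ denotes a coordinate vector.

## 4. The Invariance Criterion

### 4.1 Definition

Draw one unit from each environment and add their residuals. The sum is symmetric in the two noise vectors, however their coordinates are confounded. This suggests a criterion.

**Definition 1 (Sum invariance).** Let $Z^0\sim P_0$ and $Z^1\sim P_1$ be independent, and put $R^e=G(Z^e)$. The residual map $G$ is *sum-invariant* for $(P_0,P_1)$ if

$$\mathbb E\big[R^1_j-R^0_j\;\big|\;R^0_{\prec j}+R^1_{\prec j}\big]=0\qquad\text{for all }j\in I. \tag{2}$$

**Proposition 2 (Invariance of the true map).** Under Assumption 1, suppose $\varepsilon$ is integrable and $\delta^1$ has independent centred coordinates. Then the true residual map is sum-invariant.

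*Proof.* Write $R^0=\varepsilon'$ and $R^1=\varepsilon+\delta^1$, where $\varepsilon'$ is an independent copy of $\varepsilon$. The conditioning variable is symmetric in $(\varepsilon,\varepsilon')$ and independent of $\delta^1_j$. ∎

### 4.2 Relation to inner-product invariance

For centred, square-integrable residuals, testing (2) against linear functions gives $\mathbb E[R^1_{\prec Y}R^1_Y]=\mathbb E[R^0_{\prec Y}R^0_Y]$. In a linear model this is the inner-product invariance of [5] for the predecessors of $Y$. The full criterion turns the binary environment label into a continuous instrument, which is rich enough to determine a function.

**Assumption 2 (Symmetric shifts).** The noise $\varepsilon$ has full support and a finite exponential moment. For $e\ge1$ and $j\le d$, $\delta_j^e=t^e_j\eta_j$ with $t^e_j>0$. The $\eta_j$ are independent with unit variance, and their unknown densities $\nu_j$ are symmetric, continuous, bounded and positive. The maps $t\mapsto t^{-1}\nu_j(\cdot/t)$ are real-analytic from $(0,\infty)$ into $L^1((1+x^2)\,dx)$.

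Laplace and logistic shifts qualify, as do Student shifts with more than two degrees of freedom. Analyticity is used only in Theorem 7.

**Proposition 3 (One candidate per order).** Suppose two models satisfy Assumptions 1 and 2, have the same order, and generate the same $(P_0,P_1)$. Then $\tau_v=\tilde\tau_v$ for all $v\in H$, and $\delta^1$ and $\tilde\delta^1$ have the same law. In particular, $f_Y-\tilde f_Y$ is constant.

The proof is in Appendix A. The remaining difficulty is that the order is unknown.

## 5. What Invariance Identifies

### 5.1 The linear condition is not enough

In linear models it suffices that the covariate shift has full-rank covariance [5]. Nonlinear models need more.

**Proposition 4 (Periods are not identified).** Let $Y$ be last and let the covariate mechanisms be zero. Suppose $u$ is uniformly continuous and $u(\cdot+\delta^1_X)=u$ almost surely. Then a model with target mechanism $f_Y+u$ generates the same $(P_0,P_1)$.

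*Proof.* Replace $\varepsilon_Y$ by $\varepsilon_Y-u(\varepsilon_X)$. ∎

So $P_0$ alone says nothing about $f_Y$, and the effect of an unshifted covariate is in general not identified. Integer-valued shifts leave every periodic function undetermined, even when their covariance has full rank.

### 5.2 Two environments suffice

**Assumption 3 (Gaussian component).** For some $\sigma>0$, $\delta^1_X$ has the law of $\delta'+\sigma N$, where $N$ is standard normal in $\mathbb R^d$ and $\delta'$ is an arbitrary independent vector.

This class contains every finite mixture of nondegenerate Gaussians, so it is weakly dense among all laws. The shift need not be centred, symmetric or integrable, and its coordinates may be dependent.

**Theorem 5 (Identification from two environments).** Suppose two models satisfy Assumptions 1 and 3 and generate the same $(P_0,P_1)$. Their orders, mechanisms, noise laws and shift laws may all differ. Then $f_Y-\tilde f_Y$ is constant on $\mathbb R^d$. In particular, they have the same set $\mathrm{PA}(Y)$.

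Call a random vector *smoothed along* a subspace $F$ if it has the law of $\xi+N_F$, where $N_F$ is a centred Gaussian vector, independent of $\xi$, whose covariance has range $F$. The main step is the following.

**Proposition 6 (Simultaneous linearisation).** Let $I$ be a finite set, not necessarily containing $Y$, and let $Z$ have full support in $\mathbb R^I$. Let $G,\tilde G$ be residual maps, and let $F,\tilde F$ be subspaces containing $e_j$ for every $j\neq Y$. Suppose $G(Z)$ is smoothed along $F$ and $\tilde G(Z)$ along $\tilde F$. Then there are a uniform homeomorphism $\Psi$ of $\mathbb R^I$ and linear maps $L,\tilde L$ such that

$$\Psi\circ\tau_v=\Psi+Lv\quad(v\in F),\qquad \Psi\circ\tilde\tau_v=\Psi+\tilde Lv\quad(v\in\tilde F).$$

The proof is in Appendix B. Gaussian smoothing makes densities entire functions in the smoothed directions. The equation of $Y$ is never shifted, so the two models may smooth different directions, and most of the work lies in comparing them.

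*Proof of Theorem 5.* By Assumption 3, the support of $P_1$ is $\{(x,y):y-f_Y(x)\in\Gamma\}$, where $\Gamma$ is the support of $\varepsilon_Y$. Hence $f_Y(x)+\Gamma=\tilde f_Y(x)+\tilde\Gamma$ for every $x$.

If $\Gamma\ne\mathbb R$, then $\{a:\Gamma+a=\Gamma\}$ is a proper closed subgroup of $\mathbb R$, so it is discrete. The continuous function $f_Y-\tilde f_Y$ takes values in one coset of this subgroup and is therefore constant.

If $\Gamma=\mathbb R$, apply Proposition 6 to $Z^1$ with $F=\tilde F=H$. It gives

$$\Psi(Z^0)+L\delta^1\overset{d}{=}\Psi(Z^1)\overset{d}{=}\Psi(Z^0)+\tilde L\tilde\delta^1,$$

with independent summands on each side. So the characteristic functions of $L\delta^1$ and $\tilde L\tilde\delta^1$ agree near the origin.

Let $a\perp\tilde LH$. The characteristic function of $a\cdot L\delta^1$ equals $1$ near the origin, so $a\cdot L\delta^1=0$ almost surely. Since $\delta^1$ has full support in $H$, we get $a\perp LH$. By symmetry, $LH=\tilde LH$. The two groups therefore have the same orbits, namely the preimages under $\Psi$ of the cosets of $LH$. ∎

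### 5.3 Shifts without a Gaussian component

**Theorem 7 (Identification from three environments).** Fix a model satisfying Assumptions 1 and 2, and fix the scales $t^1$ of environment $1$. For Lebesgue-almost every scale vector $t^2\in(0,\infty)^d$ of environment $2$, every model that satisfies these assumptions and generates $(P_0,P_1,P_2)$ has target mechanism $f_Y$, up to a constant.

Two environments leave finitely many candidates, by Proposition 3. Appendix B shows that a candidate surviving a non-null set of third environments must share an order with the true model. Only the scales are generic here. The mechanisms and the confounding are not.

## 6. Estimation and Sample Complexity

### 6.1 A well-posed equation

Fix $\beta>0$, an integer $s\ge1$ and $M\ge3$. Let $\mathcal F$ consist of the functions that depend on at most $s$ coordinates and have $\beta$-Hölder norm at most $M$. This means that the derivatives of orders $0,\dots,\lceil\beta\rceil-1$ are bounded by $M$, and that the highest ones are Hölder with exponent $\beta-\lceil\beta\rceil+1$ and constant $M$.

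Let $\mathcal P$ be the class of two-environment models (1), with any order, in which:

- every $f_j$ belongs to $\mathcal F$;
- $\varepsilon_X\in[-1,1]^d$ and $\mathbb E[e^{|\varepsilon_Y|}\mid\varepsilon_X]\le M$;
- the covariate shifts are independent $N(0,\sigma_j^2)$, with unknown $\sigma_j\in[1/M,M]$.

Let $\mathcal P_0\subset\mathcal P$ be the subclass in which the covariate mechanisms are zero. Its covariates may still be arbitrarily dependent through $\varepsilon_X$.

Write $Q_t$ for the cube $[-t,t]^m$ of the dimension at hand, so that $X^0\in Q_{M+1}$. We measure error modulo constants by $\operatorname{osc}_t(u)=\sup_{Q_t}u-\inf_{Q_t}u$, and put $\operatorname{osc}=\operatorname{osc}_{M+1}$.

Consider an equation $j\preceq Y$. Let $A$ be the set of its predecessors or, in $\mathcal P_0$, any set of covariates containing its parents. Let $\varphi_A$ be the density of $\delta^1_A$. Given $\varepsilon$, the vector $X_A^1$ has density $\kappa_A(\cdot,X^0_A)$, where

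$$\kappa_A(x,x')=\varphi_A\big(G_A(x)-G_A(x')\big).$$

Define $p_A(x)=\mathbb E\,\kappa_A(x,X^0_A)$ and $Ku(x)=\mathbb E[u(X_A^0)\kappa_A(x,X_A^0)]/p_A(x)$. Let $m_e(x)=\mathbb E[Z^e_j\mid X^e_A=x]$, and let $b(x)=\mathbb E[\varepsilon_j\mid X^0_A=x]$ be the confounding bias. Then

$$m_0=f_j+b,\qquad m_1=f_j+Kb,\qquad\text{so}\qquad f_j-Kf_j=m_1-Km_0. \tag{3}$$

The operator $K$ contracts oscillations, which makes (3) stable. The possibly rough function $m_0$ enters only through an average.

### 6.2 Matching bounds

We observe $n$ independent samples from each environment. Put

$$h=\Big(\frac{\log(dn)}{n}\Big)^{1/(2\beta+s)},\qquad \rho_n=h^\beta .$$

A model has *margin* $\gamma$ if, for each $j\in\mathrm{PA}(Y)$, the function $f_Y$ changes by at least $\gamma$ between two points of $Q_{M+1}$ that differ only in coordinate $j$. This condition concerns only the size of the causal effects, whereas the margin in [1] concerns every non-invariant candidate set.

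**Theorem 8 (Minimax rate and recovery).** There are $c,C>0$, depending only on $(s,\beta,M)$, such that (a) and (b) hold whenever $d\ge2s$ and $\log(dn)\le cn$.

(a) There is an estimator with $\operatorname{osc}(\hat f-f_Y)\le C\rho_n$ with probability at least $1-1/(dn)$, under every model in $\mathcal P_0$. On this event, thresholding $\hat f$ recovers $\mathrm{PA}(Y)$ if the model has margin $\gamma>2C\rho_n$.

(b) Every estimator of $\mathrm{PA}(Y)$ fails with probability at least $1/4$ under some unconfounded model in $\mathcal P_0$ with margin $c\rho_n$. Hence the rate in (a) is optimal.

(c) For each fixed $d$ there are an estimator, which is not given the order, and a constant $C_d$ such that $\Pr\{\operatorname{osc}(\hat f-f_Y)>C_d\rho_n\}\to0$ under every model in $\mathcal P$.

For small $\gamma$, parts (a) and (b) give the sample complexity of recovery over $\mathcal P_0$:

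$$n\asymp\gamma^{-(2+s/\beta)}\log(d/\gamma).$$

It is the same with and without confounding. The proof is in Appendix C.

## 7. Algorithm

The basic step solves an empirical version of (3) for one equation $j\preceq Y$. Its inputs are a family $\mathcal A$ of sets $A$, a cube size $t\ge M+1$, and estimates $\hat\kappa_A$.

Let $k$ be a bounded kernel on $[-1,1]$ with integral one and vanishing moments of orders $1,\dots,\lceil\beta\rceil$. Put $k_h=h^{-1}k(\cdot/h)$, and let $h_0\le 1$ be a small constant fixed in Appendix C. The test functions are

$$w_{x,B}(x')=\prod_{l\in B}k_h(x'_l-x_l)\prod_{l\in A\setminus B}k_{h_0}(x'_l-x_l),$$

where $B\subseteq A$, $|B|\le s$, and $x$ ranges over a grid of mesh $1/n$ in $Q_t$. Define

$$\hat p_A(x)=\frac1n\sum_i\hat\kappa_A(x,X^0_{iA}),\qquad \pi_i(x)=\frac{\hat\kappa_A(x,X^0_{iA})}{n\,\hat p_A(x)}.$$

For $g\in\mathcal F$ with arguments in $A$, put

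$$T_{A,w}(g)=\frac1n\sum_i\frac{w(X^1_{iA})Z^1_{ij}}{\hat p_A(X^1_{iA})}-\int w(x)\Big[g(x)+\sum_i\pi_i(x)\{Z^0_{ij}-g(X^0_i)\}\Big]dx .$$

Let $\hat D(g)$ be the maximum of $|T_{A,w}(g)|$ over all test functions and all $A\in\mathcal A$ containing the arguments of $g$. The estimate $\hat f_j$ minimises $\hat D$, to within $1/n$, over the functions in $\mathcal F$ of the predecessors of $j$.

**On $\mathcal P_0$** we run this step once, with $Y$ last, $j=Y$, $t=M+1$, and $\mathcal A$ the family of all sets of $2s$ covariates. Here $G_A$ is the identity. We estimate $\sigma_l^2$ by the difference between the two sample second moments of $X_l$.

**On $\mathcal P$** we first choose a model in $\mathcal P$ whose two laws are closest to the empirical laws in the bounded-Lipschitz metric, and keep only its order. We then estimate the equations in that order, up to and including $Y$. For the $i$-th equation $j$, with predecessors $J$, we use $\mathcal A=\{J\}$ and $t=M+d+2-i$, and build $\hat\kappa_J$ from the earlier estimates. If $j\ne Y$, we then solve for $\hat\sigma_j^2$ in

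$$\sum_l\hat G_j(Z^1_l)^2\,\mathbf 1\{X^1_{lJ}\in Q_1\}=\sum_l\big\{\hat G_j(Z_l^0)^2+\hat\sigma_j^2\big\}\int_{Q_1}\hat\kappa_J(x,X^0_{lJ})\,dx. \tag{4}$$

When $J$ is empty, $\hat f_j=0$ and the indicator and integral are read as $1$. All variance estimates are clipped to $[M^{-2},M^2]$.

## 8. Discussion

The results rely on structure in the interventions. ICP permits arbitrary changes to the covariate mechanisms, while we require additive shifts that reach every covariate. Proposition 4 shows that this coverage cannot simply be dropped. The confounding must also enter additively and must not change between environments. These assumptions are most natural in a designed experiment that perturbs a system without recording the individual perturbations.

Three questions remain open. We do not know whether two environments suffice under Assumption 2 when the order is unknown. We do not know whether the rate in Theorem 8(c) holds uniformly over $\mathcal P$, since the sample size needed to reject a wrong order depends on the model. We also do not treat feedback. Our estimators serve to establish rates: they search over supports and orders, and we make no claim of computational efficiency.

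## 9. Conclusion

Under shift interventions, invariance identifies a causal mechanism without linearity, causal sufficiency or faithfulness. One observational and one perturbed environment determine the mechanism of the target when the perturbation has a Gaussian component. In the classes studied here, the mechanism can then be learned at the rate that would be optimal without hidden variables.

## Appendix A. Proofs for Section 4

Throughout the appendices we use two facts about a uniformly continuous function $g$. It grows at most linearly, and each difference $\Delta_vg=g(\cdot+v)-g$ is bounded.

**Lemma 9 (Liouville property).** Let $V,V'$ be independent copies of a vector in $\mathbb R^J$ with full support and a finite exponential moment. Let $\delta$ be an independent integrable vector in a coordinate subspace $\mathbb R^B$, with a symmetric, continuous, bounded, positive density $\nu$ there. If $u$ is uniformly continuous and

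$$\mathbb E[u(V+\delta)-u(V')\mid V+V'+\delta]=0,$$

then $u$ does not depend on the coordinates in $B$.

*Proof.* By symmetry we may replace $u(V')$ by $u(V)$. Then, for all $\xi$,

$$\mathbb E\big[\{u(V+\delta)-u(V)\}e^{i\xi\cdot(V+\delta)}\big]\;\mathbb E e^{i\xi\cdot V'}=0 .$$

The second factor is real-analytic, so it is nonzero on a dense set. The first factor therefore vanishes identically, which means that $\mathbb E[u(V+\delta)-u(V)\mid V+\delta]=0$.

Condition on the coordinates of $V$ outside $B$ and suppress them. For almost every value of these coordinates,

$$\mathbb E\big[\{u(x)-u(V)\}\,\nu(x-V)\big]=0. \tag{5}$$

This holds for almost every $x\in\mathbb R^B$, and by continuity for all $x$. Multiply by $\arctan u(x)$ and integrate $x$ against the conditional law of $V$. Symmetrising, with $V''$ a conditionally independent copy of $V$, gives

$$\mathbb E\big[\{u(V'')-u(V)\}\{\arctan u(V'')-\arctan u(V)\}\,\nu(V''-V)\big]=0.$$

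The integrand is nonnegative and $\nu>0$, so $u(V)$ is almost surely constant. By (5), $u(x)$ equals that constant for all $x$. The conditioning values for which this holds are dense, and $u$ is continuous. ∎

*Proof of Proposition 3.* We proceed along the common order. Suppose $\tilde G_J=G_J$, where $J$ is the set of predecessors of $j$. Then $\tilde G_j=G_j+u(G_J)$ with $u$ uniformly continuous. Both maps satisfy (2). Subtract the two identities and apply Lemma 9 with $V=\varepsilon_J$ and $B=J\setminus\{Y\}$. It follows that $u$ depends at most on the $Y$ coordinate.

Subtracting $u(\tilde G_J)$ from $\tilde G_j$ therefore leaves $\tilde\tau_v$ unchanged for $v\in H$. The result is another model for the same data, with the same shift, in which $\tilde G_j=G_j$. At the end of the induction $\tilde G=G$.

Finally, $\varepsilon+\delta^1$ and $\varepsilon+\tilde\delta^1$ have the same law. The characteristic function of $\varepsilon$ is nonzero on a dense set, so the shifts have the same law. ∎

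## Appendix B. Proofs for Section 5

Smoothing has three elementary properties.

1. Smoothing along $F$ implies smoothing along every subspace of $F$.
2. If $\xi$ is smoothed along $F$, and $\Phi(r+v)=\Phi(r)+Lv$ for all $v\in F$ with $L$ linear, then $\Phi(\xi)$ is smoothed along $LF$.
3. Smoothing along $F$ persists, almost surely, after conditioning on a linear function that vanishes on $F$.

We use two classical theorems.

**Hadamard's theorem.** If two nonzero entire functions on $\mathbb C$ have order at most $q$ and the same zeros with multiplicity, then their ratio is $e^P$ for a polynomial $P$ of degree at most $q$.

**The Lelong–Stoll theorem** [20; 21, Chapter 3]. A nonnegative divisor of finite order in $\mathbb C^2$ is the divisor of an entire function of finite order. By Jensen's formula, this applies to every divisor $D$ with $0\le D\le\operatorname{div}B$, where $B\not\equiv0$ is entire of finite order.

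In the next three lemmas, $W$ is a real random variable and $g$ is uniformly continuous. In the first two, $m_\omega$ and $n_\omega$ denote the densities of the complex measures $\mathbb E[e^{i\omega W};R\in\cdot\,]$ and $\mathbb E[e^{i\omega(W-g(R))};R\in\cdot\,]$. They satisfy

$$m_\omega=e^{i\omega g}\,n_\omega\quad\text{almost everywhere.} \tag{6}$$

For all sufficiently small $|\omega|$ we have $\int m_\omega=\mathbb Ee^{i\omega W}\neq0$. We call such $\omega$ *small*.

**Lemma 10 (One direction).** Let $R$ be real. If $(R,W)$ and $(R,W-g(R))$ are both smoothed along the first axis, then $g$ is affine.

*Proof.* Write $(R,W)\overset d=(R'+\sigma N,W')$. Then $m_\omega(x)=\mathbb E[e^{i\omega W'}\varphi_\sigma(x-R')]$, where $\varphi_\sigma$ is the $N(0,\sigma^2)$ density. This function is entire and satisfies

$$|m_\omega(x+iy)|\le e^{y^2/2\sigma^2}m_0(x), \tag{7}$$

so it has order at most $2$. The same is true of $n_\omega$.

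For small $\omega\ne0$, the meromorphic function $q_\omega=m_\omega/n_\omega$ equals $e^{i\omega g}$ on the real line. Hence $q_\omega=q_{\omega/l}^{\,l}$ for every integer $l\geq1$, so $q_\omega$ has no zeros or poles. By Hadamard's theorem and continuity, $g$ is a polynomial. A uniformly continuous polynomial is affine. ∎

**Lemma 11 (Two directions).** Let $R=(R_1,R_2)$. Suppose $(R,W)$ is smoothed along the first axis and $(R,W-g(R))$ along the second. Then $\Delta_{ae_1}\Delta_{a'e_2}g=0$ for all real $a,a'$.

*Proof.* Take a common smoothing variance $\sigma^2$. The characteristic function of $R$ is bounded both by $e^{-\sigma^2\xi_1^2/2}$ and by $e^{-\sigma^2\xi_2^2/2}$, so $R$ has a bounded density $p$. Conditioning on $R_2$ gives versions of the $m_\omega$ that are entire in $x_1$ and satisfy (7) in that variable, with $m_0=p$ almost everywhere. Likewise, the $n_\omega$ have versions with these properties in $x_2$.

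*Step 1: balanced products are entire in both variables.* Let $B$ be a product of $r\in\{2,3\}$ functions $m_\omega$ whose frequencies sum to zero. By (6), $B$ is almost everywhere the corresponding product of the $n_\omega$. Shifting the contour in $x_1$ and using (7) gives, for all real $y$,

$$|\hat B(\xi)|\le e^{-\xi_1y+ry^2/2\sigma^2}\int p^r .$$

The same bound holds with $\xi_2$ in place of $\xi_1$. Optimising over $y$ gives $|\hat B(\xi)|\le Ce^{-c|\xi|^2}$. By Fourier inversion, $B$ agrees almost everywhere with an entire function on $\mathbb C^2$ of order at most $2$.

Applied to $m_\omega m_{-\omega}=|m_\omega|^2$, this shows that $m_\omega\ne0$ almost everywhere when $\omega$ is small. Fix a small $\omega\ne0$ and put $\omega_l=(-1/2)^l\omega$ for $l\ge0$. We obtain nonzero entire functions $B_l$ of finite order with

$$B_l=m_{\omega_l}m_{\omega_{l+1}}^2=n_{\omega_l}n_{\omega_{l+1}}^2\quad\text{almost everywhere on }\mathbb R^2. \tag{8}$$

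*Step 2: the zeros of $m_\omega$ and $n_\omega$ come from one divisor.* Let $\mathcal Z$ be the countable family of irreducible curves that occur in the zero sets of the $B_l$. Call a point *exceptional* if it lies on two of these curves, is singular on one, or is a critical point of a coordinate function that is nonconstant on its curve. There are countably many exceptional points.

Call a line $\mathbb C\times\{x_2\}$, with $x_2$ real, *good* if it is not in $\mathcal Z$, contains no exceptional point, and satisfies $B_l=m_{\omega_l}m_{\omega_{l+1}}^2$ identically for all $l$. Define good lines $\{x_1\}\times\mathbb C$ in the same way, using the $n_{\omega_l}$. By Fubini's theorem and the identity theorem, almost every line of either kind is good.

A good line meets each curve $\mathcal C\in\mathcal Z$ transversally, at smooth points that lie on no other curve. At such a point, the restriction of $B_l$ to the line vanishes to order $\operatorname{ord}_{\mathcal C}B_l$. Let $a_l$ be the order there of $m_{\omega_l}$ or of $n_{\omega_l}$, according to the kind of line. By (8),

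$$a_l+2a_{l+1}=\operatorname{ord}_{\mathcal C}B_l\qquad(l\ge0).$$

This system has at most one integer solution, because each term of the difference of two solutions is divisible by every power of $2$. So $a_0$ depends only on $\mathcal C$, and not on the point or the kind of line. Denote it by $a(\mathcal C)$, and put $a(\mathcal C)=0$ if $\mathcal C$ meets no good line.

The divisor $D=\sum a(\mathcal C)\,\mathcal C$ satisfies $0\le D\le\operatorname{div}B_0$. By the Lelong–Stoll theorem, $D=\operatorname{div}\Lambda$ for an entire function $\Lambda$ of order at most some integer $q\geq2$.

*Step 3: factorisation.* On every good line, $\Lambda$ has the same zeros as $m_\omega$ or $n_\omega$, respectively. By Hadamard's theorem, almost everywhere on $\mathbb R^2$,

$$m_\omega=\Lambda e^{P},\qquad n_\omega=\Lambda e^{P'} .$$

Here $P$ is a polynomial of degree at most $q$ in $x_1$ for each $x_2$, and $P'$ is one in $x_2$ for each $x_1$. Since $\Lambda\ne0$ almost everywhere, (6) gives $e^{i\omega g}=e^{P-P'}$ almost everywhere. Therefore

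$$\exp\big(i\omega\,\Delta_{ae_1}^{q+1}\Delta_{a'e_2}^{q+1}g\big)=1$$

almost everywhere, and by continuity everywhere. The exponent is continuous in $a$ and vanishes at $a=0$. Thus $\Delta_{ae_1}^{q+1}\Delta_{a'e_2}^{q+1}g=0$.

A bounded sequence whose differences of order $q+1$ vanish is constant. Since $\Delta_{a'e_2}^{q+1}g$ is bounded, it follows that $\Delta_{ae_1}\Delta_{a'e_2}^{q+1}g=0$. Since $\Delta_{ae_1}g$ is bounded, the same argument gives $\Delta_{ae_1}\Delta_{a'e_2}g=0$. ∎

**Lemma 12 (Splitting).** Let $R$ have full support in $\mathbb R^m$. Suppose $(R,W)$ is smoothed along $F_1$ and $(R,W-g(R))$ along $F_2$. Let $H_i$ be the projection of $F_i$ onto $\mathbb R^m$. Then

$$g=\ell+g_1+g_2,$$

where $\ell$ is linear and each $g_i$ is uniformly continuous and invariant under translations by $H_i$.

*Proof.* We first show that $\Delta_{v_1}\Delta_{v_2}g=0$ for all nonzero $v_i\in H_i$. Choose linear functionals $\lambda_i$ with $(v_i,\lambda_i(v_i))\in F_i$. Replace $W$ by $W-\lambda_1(R)$ and $g$ by $g-\lambda_1+\lambda_2$. This leaves second differences unchanged and makes the smoothing directions $(v_1,0)$ and $(v_2,0)$.

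Now condition on $R$ modulo the span of $v_1$ and $v_2$. Apply Lemma 10 if they are parallel and Lemma 11 otherwise. This proves the claim on almost every coset under the law of $R$. Those cosets are dense, so the claim holds everywhere.

For $v\in H_1\cap H_2$, it follows that $g$ is affine on every line parallel to $v$. The slopes on different lines agree, because differences of $g$ are bounded. So $\Delta_vg$ is a constant, and this constant is linear in $v$. After subtracting a linear function $\ell$, we may assume that $g$ is invariant under $H_1\cap H_2$.

Write $H_i=(H_1\cap H_2)\oplus E_i$ and $\mathbb R^m=(H_1+H_2)\oplus E_3$. For $x_i\in E_i$,

$$g(x_1+x_2+x_3)=g(x_2+x_3)+\{g(x_1+x_3)-g(x_3)\}.$$

The two terms on the right define $g_1$ and $g_2$. ∎

*Proof of Proposition 6.* We use induction on $|I|$. For $|I|=1$, take $\Psi$ to be the identity.

*Step 1: straightening one direction.* We arrange that some index $k$ is last for $G$ and that

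$$\tilde G(z+te_k)=\tilde G(z)+tb\quad\text{for all }z,t,\qquad b_k=1,\qquad b_j=0\ \text{ for }j\mathrel{\tilde\prec}k. \tag{9}$$

If $Y$ is last in both orders, take $k=Y$ and $b=e_k$. Otherwise, after exchanging the two maps if necessary, the last index $k$ of $G$ is not $Y$. Then $e_k\in F$ and $\tau_{te_k}(z)=z+te_k$, so $Z$ is smoothed along $\mathbb Re_k$.

Identity (9) already holds in the coordinates up to and including $k$ in the order $\tilde\prec$. Let $j$ come later, and suppose (9) holds in the set $J$ of its predecessors. Write $\tilde f_j=g\circ\tilde G_J$, and put $R=\tilde G_J(Z)$ and $W=Z_j$. Then $(R,W)$ is smoothed along $\mathbb R(b_J,0)$, and $(R,W-g(R))$ is a coordinate projection of $\tilde G(Z)$.

Lemma 12 gives $g=\ell+g_1+g_2$, where $g_1$ is invariant along $b_J$ and $g_2$ is invariant under the projection of $\tilde F$ onto $\mathbb R^J$. Replace $\tilde G$ by $\Phi\circ\tilde G$, with $\Phi(r)=r+g_2(r_J)e_j$. This is a residual map for the same order. Since $\Phi$ commutes with translations by $\tilde F$, the smoothing hypothesis and the maps $\tilde\tau_v$, $v\in\tilde F$, are unchanged.

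The new $j$-th coordinate is $z_j-(\ell+g_1)(\tilde G_J(z))$. It satisfies (9) with $b_j=-\ell(b_J)$. Continuing along the order proves (9).

*Step 2: removing the coordinate $k$.* A prime on a vector denotes deletion of coordinate $k$. Let $\Pi r=(r-r_kb)'$. Since $k$ is last for $G$, and by (9), we can write

$$G(z)'=G'(z'),\qquad \Pi\tilde G(z)=\tilde G'(z').$$

Both $G'$ and $\tilde G'$ are residual maps. For $\tilde G'$ this follows by setting $z_k=0$ and using $b_j=0$ for $j\mathrel{\tilde\prec}k$.

The vectors $G'(Z')$ and $\tilde G'(Z')$ are smoothed along $F'=\{v':v\in F\}$ and $\Pi\tilde F$. Both subspaces contain $e_j$ for all $j\ne k,Y$. The induction hypothesis therefore supplies $\Psi'$, $L'$ and $\tilde L'$ with

$$\Psi'\big((\tau_vz)'\big)=\Psi'(z')+L'v'\quad(v\in F),\qquad \Psi'\big((\tilde\tau_vz)'\big)=\Psi'(z')+\tilde L'\Pi v\quad(v\in\tilde F).$$

*Step 3: restoring the coordinate $k$.* The difference $G_k-\tilde G_k$ does not depend on $z_k$. So it equals $g(\Psi'(z'))$ for some uniformly continuous $g$. Put $r=\Psi'(z')$ and $w=G_k(z)$.

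In the coordinates $(r,w)$, the map $\tau_v$ is translation by $(L'v',v_k)$. In the coordinates $(r,w-g(r))$, the map $\tilde\tau_v$ is translation by $(\tilde L'\Pi v,v_k)$. By the second property of smoothing, Lemma 12 applies with $H_1=L'F'$ and $H_2=\tilde L'\Pi\tilde F$. Write $g=\ell+g_1+g_2$ accordingly, and define

$$\Psi(z)=\big(r,\;w-g_1(r)\big)=\big(r,\;\{w-g(r)\}+\ell(r)+g_2(r)\big).$$

This is a uniform homeomorphism. By the first expression, $\tau_v$ acts on it as a translation that is linear in $v$. By the second expression, so does $\tilde\tau_v$. ∎

*Proof of Theorem 7.* By Proposition 3, the models that generate $(P_0,P_1)$ fall into finitely many classes. Within a class, the maps $\tilde\tau_v$ for $v\in H$ and the densities $\tilde\nu_j$ are the same. Fix a representative $\tilde G$ of one class.

Let $P_{(t)}$ and $\tilde P_{(t)}$ be the laws that the true model and the representative produce with scale vector $t$. Let $\mathcal T$ and $\tilde{\mathcal T}$ be the two projections of the set of positive pairs $(t,\tilde t)$ with $P_{(t)}=\tilde P_{(\tilde t)}$. It suffices to show that $f_Y-\tilde f_Y$ is constant whenever $\mathcal T$ is not null.

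By Assumption 2, the expectation under $P_{(t)}$ or $\tilde P_{(t)}$ of a continuous function of at most quadratic growth is analytic in $t\in(0,\infty)^d$. By dominated convergence it is continuous on $[0,\infty)^d$. If $P_{(t)}=\tilde P_{(\tilde t)}$, then

$$t_j^2=\operatorname{Var}_{\tilde P_{(\tilde t)}}(G_j)-\operatorname{Var}_{P_0}(G_j).$$

Smooth maps of $\mathbb R^d$ send null sets to null sets. So if $\mathcal T$ is not null, neither is $\tilde{\mathcal T}$.

For $t\in\mathcal T$, the map $\tilde G$ is sum-invariant for $(P_0,P_{(t)})$. Tested against complex exponentials, (2) is a family of equations analytic in $t$. They hold on a non-null set, hence on all of $[0,\infty)^d$. In particular, $\tilde G$ is sum-invariant for $(P_0,P_{(e_k)})$ for every covariate $k$. In the same way, $G$ is sum-invariant for $(P_0,\tilde P_{(e_k)})$.

Suppose a covariate $k$ is last in one of the two orders, say that of $G$. Then $P_{(e_k)}$ is the law of $Z+\eta_ke_k$, with $Z\sim P_0$. We claim that no $\tilde f_j$ depends on $z_k$.

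Otherwise, let $j$ be the first such index in the order $\tilde\prec$, and let $J$ be its predecessors. Write $\tilde f_j=u\circ\tilde G_J$. By the choice of $j$, we have $\tilde G_J(z+te_k)=\tilde G_J(z)+te_k$. Let $Z^*$ be an independent copy of $Z$, and put $V=\tilde G_J(Z)$ and $V^*=\tilde G_J(Z^*)$. Sum invariance reads

$$\mathbb E\big[Z_j-Z_j^*-u(V+\eta_ke_k)+u(V^*)\;\big|\;V+V^*+\eta_ke_k\big]=0 .$$

The term $Z_j-Z^*_j$ contributes zero, by symmetry. By Lemma 9, $u$ does not depend on coordinate $k$, so $\tilde f_j$ does not depend on $z_k$. This contradiction proves the claim.

We may now delete $k$ from both models. The sum-invariance relations for the remaining variables persist, by the tower property. If instead $Y$ is last in both orders, we delete $Y$. Repeating these steps exhausts $I$, and the reverse of the deletion order is a valid order for both models. Proposition 3 completes the proof. ∎

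## Appendix C. Proofs for Section 6

Constants depend on $(s,\beta,M)$ and, for part (c) only, on $d$. Put $\alpha=\min(\beta,1)$. On $Q_{t+1}\times Q_t$, each $\kappa_A$ is $\alpha$-Hölder and lies between two positive constants. Both $n^{-\alpha}$ and $\sqrt{\log(dn)/n}$ are at most $\rho_n$.

**Lemma 13 (One equation).** Consider the basic step of Section 7, with either choice of $\mathcal A$, a sufficiently small constant $h_0$, and $\rho_n$ sufficiently small. There is an event of probability at least $1-1/(2dn)$ on which the following holds. If $\hat\kappa_A-\kappa_A=O(\rho_n)$ uniformly on $Q_{t+1}\times Q_t$ and over $A\in\mathcal A$, then $\operatorname{osc}_t(\hat f_j-f_j)=O(\rho_n)$. The estimates $\hat\kappa_A$ may depend on the data.

*Proof. Step 1: the true mechanism nearly solves the equations.* Let $A$ contain the parents of $j$. Every test function satisfies $\|w\|_1\le C$ and $\|w\|_\infty\le Ch^{-s}$. The variable $Z_j^1$ has a bounded exponential moment given $X_A^1$. Hence $\zeta=w(X^1_A)Z^1_j/p_A(X_A^1)$ satisfies

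$$\mathbb E|\zeta|^r\le r!\,C^rh^{-s(r-1)}\qquad(r\ge1).$$

By (3), $\mathbb E\zeta=\int w\,(f_j+Kb)$.

There are at most $(dn)^C$ pairs $(A,w)$. By Bernstein's inequality and a union bound, the sample means of $\zeta$ and of $|\zeta|$ all lie within

$$C\sqrt{\frac{\log(dn)}{nh^s}}+C\,\frac{\log(dn)}{nh^s}=O(\rho_n)$$

of their expectations.

Bernstein's inequality also puts the sample means of $\kappa_A(x,X^0_A)$ and of $\varepsilon_j\kappa_A(x,X^0_A)$ within $O(\rho_n)$ of their expectations, for all $x$ in a grid of mesh $1/n$. It further bounds the sample mean of $|\varepsilon_j|$ by a constant. Hölder continuity then extends the grid bounds to all $x\in Q_{t+1}$. For suitable constants, these events hold together with probability at least $1-1/(2dn)$. None of them involves $\hat\kappa_A$.

On these events, uniformly on $Q_{t+1}$,

$$\hat p_A=p_A+O(\rho_n),\qquad \sum_i\pi_i\,\varepsilon_{ij}=Kb+O(\rho_n).$$

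It follows that $\hat D(f_j)=O(\rho_n)$, and hence $\hat D(\hat f_j)=O(\rho_n)$.

*Step 2: near-solutions are close.* Let $S$ and $\hat S$ be the sets of arguments of $f_j$ and $\hat f_j$. Choose $A\in\mathcal A$ containing both. Put $u=f_j-\hat f_j$ and $\hat Ku(x)=\sum_i\pi_i(x)u(X_i^0)$. For every test function,

$$\int w\,(u-\hat Ku)=T_{A,w}(\hat f_j)-T_{A,w}(f_j)=O(\rho_n). \tag{10}$$

The weights $\pi_i$ sum to one and are at least $\theta/n$, for a constant $\theta>0$. They also satisfy $|\pi_i(x)-\pi_i(x')|\le C(\|x-x'\|_\infty^\alpha+\rho_n)/n$ on $Q_{t+1}$. Since every $X_i^0$ lies in $Q_t$,

$$\operatorname{osc}_t(\hat Ku)\le(1-\theta)\operatorname{osc}_t(u),\qquad |\hat Ku(x)-\hat Ku(x')|\le C(\|x-x'\|_\infty^\alpha+\rho_n)\operatorname{osc}_t(u). \tag{11}$$

For a grid point $x$, consider

$$w^*=w_{x,S}+w_{x,\hat S}-w_{x,S\cap\hat S}.$$

The last two terms have the same marginal on the coordinates in $S$. So $\int w^*f_j=\int w_{x,S}f_j=f_j(x)+O(h^\beta)$, by Taylor's theorem. The same holds for $\hat f_j$, and therefore $\int w^*u=u(x)+O(\rho_n)$.

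The function $w^*$ has integral one and is supported within distance $h_0$ of $x$. Its $L^1$ norm is bounded independently of $h_0$. So (10) and (11) give

$$|u(x)-\hat Ku(x)|\le O(\rho_n)+C'(h_0^\alpha+\rho_n)\operatorname{osc}_t(u),$$

where neither $C'$ nor $\theta$ depends on $h_0$. Passing from the grid to $Q_t$ changes the oscillation of $u$ by $O(n^{-\alpha})$. Thus

$$\operatorname{osc}_t(u)\le\big\{1-\theta+2C'(h_0^\alpha+\rho_n)\big\}\operatorname{osc}_t(u)+O(\rho_n).$$

For $h_0$ and $\rho_n$ small enough, the factor in braces is at most $1-\theta/2$. ∎

*Proof of Theorem 8(a).* By Bernstein's inequality, $\max_l|\hat\sigma_l^2-\sigma_l^2|=O(\rho_n)$ with probability at least $1-1/(2dn)$. On that event $\hat\kappa_A-\kappa_A=O(\rho_n)$ for all $A\in\mathcal A$, so Lemma 13 applies.

For recovery, report $j$ when $\hat f$ changes by more than $\gamma/2$ between two points of $Q_{M+1}$ that differ only in coordinate $j$. This returns $\mathrm{PA}(Y)$ whenever $\operatorname{osc}(\hat f-f_Y)<\gamma/2$. ∎

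*Proof of Theorem 8(b).* Let $\varepsilon_X$ be uniform on $[0,1]^d$, let $\varepsilon_Y$ be an independent standard normal, and let all $\sigma_l=1$. Fix a smooth function $\psi$ with compact support in $(0,1)^s$ and $\max|\psi|=1$.

Take $m=\lfloor d/s\rfloor\ge2$ disjoint sets $S$ of size $s$. Take $N=\lfloor1/h\rfloor^s$ cubes of side $h$ in $[0,1]^s$ with disjoint interiors and lower corners $a$. Put

$$f_{S,a}(x)=\lambda h^\beta\,\psi\big((x_S-a)/h\big).$$

For a small constant $\lambda\le1$, this function lies in $\mathcal F$. It has parent set $S$ and margin $\lambda\rho_n$.

Let $\mathbb P_*$ be the law of the data when $f_Y=0$. Let $\mathbb P_S$ be the uniform mixture, over $a$, of the laws with $f_Y=f_{S,a}$. Under $\mathbb P_*$, the product of the likelihood ratios for two different values of $a$ has mean $1$. The square of a single likelihood ratio has mean

$$\prod_{e=0}^1\big(\mathbb E\exp f_{S,a}(X^e)^2\big)^n\le\exp(4n\lambda^2h^{2\beta+s})=(dn)^{4\lambda^2},$$

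because $X^e_S$ has density at most one. Hence $\chi^2(\mathbb P_S\,\|\,\mathbb P_*)\le\Xi:=(dn)^{4\lambda^2}/N$.

For any estimator $\hat S$, let $q_S=\mathbb P_*(\hat S=S)$, so that $\sum_Sq_S\le1$. By the Cauchy–Schwarz inequality,

$$\frac1m\sum_S\mathbb P_S(\hat S=S)\le\frac1m\sum_S\big(q_S+\sqrt{\Xi\,q_S}\big)\le\frac1m+\sqrt{\frac{\Xi}{m}} .$$

Put $r=s/(2\beta+s)$. Then

$$mN\ge c'd\Big(\frac{n}{\log(dn)}\Big)^{r}\ge c'(dn)^{r/2}.$$

Choose $\lambda$ with $4\lambda^2\le r/4$. For small $c$, the condition $\log(dn)\le cn$ forces $n$ to be large enough that $\Xi/m\le1/16$. The average probability of success is then at most $3/4$. By the thresholding argument in (a), the same bound applies to the event $\operatorname{osc}(\hat f-f_Y)<\lambda\rho_n/2$. ∎

*Proof of Theorem 8(c).* Call an order *exact* if some model in $\mathcal P$ with that order generates $(P_0,P_1)$.

Give the mechanisms the topology of locally uniform convergence, and the noise laws the weak topology. The models with a given order then form a compact set. For the mechanisms this is the Arzelà–Ascoli theorem. The noise laws are tight, and their moment condition is closed because it says that $\mathbb E[\phi(\varepsilon_X)e^{|\varepsilon_Y|}]\le M\,\mathbb E\phi(\varepsilon_X)$ for all continuous $\phi\ge0$.

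The pair $(P_0,P_1)$ depends continuously on the model. So the laws produced by an inexact order stay a positive distance from the true pair. The empirical laws converge to the true pair, and hence the selected order is exact with probability tending to one.

There are finitely many orders, so it suffices to analyse the estimator for one fixed exact order. Take a model in $\mathcal P$ with that order which generates the data. By Theorem 5, its target mechanism equals $f_Y$ up to a constant. We show by induction along the order that, with probability tending to one, each $\hat f_j$ has oscillation error $O(\rho_n)$ on its cube and each $\hat\sigma_j^2$ has error $O(\rho_n)$. The first mechanism is constant, so $\hat f_j=0$ has no oscillation error.

Suppose the claim holds for the predecessors $J$ of $j$. Their cubes contain the current $Q_{t+1}$, and additive constants cancel in $\kappa_J$. So $\hat\kappa_J-\kappa_J=O(\rho_n)$, and Lemma 13 gives the claim for $\hat f_j$.

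On every observation that contributes to (4), we now have $\hat G_j=G_j+a+O(\rho_n)$, with a single $a$ satisfying $|a|\le2M$. For each fixed $a$, conditioning on $\varepsilon$ gives

$$\mathbb E\big[(G_j(Z^1)+a)^2\,\mathbf 1\{X^1_J\in Q_1\}\big]=\mathbb E\Big[\big\{(\varepsilon_j+a)^2+\sigma_j^2\big\}\int_{Q_1}\kappa_J(x,X^0_J)\,dx\Big].$$

Both sides are quadratic in $a$, so their sample versions have error $O_P(n^{-1/2})$ uniformly in $|a|\le2M$. The coefficient of $\sigma_j^2$ is bounded below, and $n^{-1/2}=o(\rho_n)$. Hence $\hat\sigma_j^2-\sigma_j^2=O(\rho_n)$ with probability tending to one.

The induction ends at $Y$, whose cube contains $Q_{M+1}$. All constants depend only on $(d,s,\beta,M)$. ∎
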